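# The price of a non-vanishing Mellin transform under dependent multiplicative measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density estimation on $\mathbb R_+^d$, $d\ge2$, under multiplicative errors with a known law and possibly dependent coordinates. The risk is the weighted $\mathbb L^2$-risk at the development point $c=\mathbf 1$, over anisotropic Mellin–Sobolev ellipsoids. The errors lie in $(0,1]^d$. Each marginal has a finite negative moment and a Mellin transform with polynomial decay and at most polylogarithmic winding. We show that the usual assumption of a zero-free joint Mellin transform then implies a minimax lower bound, whatever the dependence. For a common regularity $s$ and decay exponent $\gamma$, the bound is $n^{-2s/(2s+2\gamma+2)}$ up to logarithms, in every dimension. For $d=2$ and Beta$(1,b)$ or Log-Gamma marginals, the spectral cut-off estimator attains this rate under a suitable coupling. For $d\ge3$ and $\gamma>3d/2-1$ we construct an error density, including its marginals, under which it attains the same dimension-free rate. The zero-free assumption cannot be dropped: for $d=2$ and uniform marginals, a copula with zeros gives a polynomially faster rate.

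## 1. Introduction

Let $X$ have an unknown density $f$ on $\mathbb R_+^d$. We observe $n$ independent copies of $Y=(X_1U_1,\dots,X_dU_d)$, where $U$ is independent of $X$ and has a known law. For $d=1$, estimators based on the Mellin transform were studied in [1, 5]. Brenner Miguel [3] introduced an anisotropic spectral cut-off estimator. For regularity $(s_1,\dots,s_d)$ he obtained the rate
$$n^{-2/(2+\rho_\otimes)},\qquad \rho_\otimes=\sum_{j}\frac{2\gamma_j+1}{s_j},$$
provided the Mellin transform of $U$ has modulus of order $\prod_j(1+t_j^2)^{-\gamma_j/2}$. Under further conditions he proved a matching lower bound for errors in $(0,1)^d$.

Product-type decay is also the standard setting in multivariate additive deconvolution [7, 11, 12, 15]. It is the decay produced by independent coordinates. The estimator of [3], however, only requires that the Mellin transform has no zeros, and [3] also simulates it with dependent errors. We therefore ask how far its rate can be improved by dependence, if only the marginal exponents $\gamma_j$ are given.

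For $c=\mathbf 1$ and errors in $(0,1]^d$ whose marginals satisfy assumption (A) below, we prove that the absence of zeros prevents every estimator from improving, beyond logarithms, on the exponent
$$\rho_0=\max_{i\neq j}\Big(\frac{2\gamma_j+1}{s_j}+\frac1{s_i}\Big).$$
No decay of the joint transform is assumed. Only two coordinates enter $\rho_0$, and this is not an artefact of the proof. The exponent is attained for $d=2$ with the standard smooth marginals, and for $d\ge3$ with specially constructed marginals of a common order $\gamma>3d/2-1$. Shared-factor models with infinitely divisible $\log U$ obey a stronger bound when $d\geq3$.

Zeros of the error transform have so far been studied as an obstacle, which slows the rate or at best leaves it unchanged [2, 10]. Our results show that they can be necessary for the best rate: with two uniform marginals, a copula with zeros beats every copula without zeros. We know of no earlier minimax lower bound derived from the absence of zeros.

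The lower bound is inspired by a stability test for multidimensional filters [16], in which the absence of zeros on the torus propagates information from one-variable sections. Compactness is not available here, and we use Carleman's convexity method instead. The construction for $d\ge3$ superposes wave packets in the spirit of [8].

Section 2 contains the setting and the lower bound, Section 3 the upper bounds, and Section 4 some examples. The proofs are in the Appendix.

## 2. Minimax theory

We write $[t]=(1+|t|^2)^{1/2}$ for scalars and vectors, and $Q_k=\prod_j[-k_j,k_j]$. The Lebesgue measure of a set $E$ is $|E|$.

### 2.1 The Mellin transform

At the development point $\mathbf 1$, the Mellin transform and the associated norm are
$$\mathcal M[f](t)=\int_{\mathbb R_+^d} f(x)\prod_jx_j^{it_j}\,dx,\qquad \|f\|^2=\int_{\mathbb R_+^d}|f(x)|^2\prod_jx_j\,dx .$$
If $p$ is the density of $-\log X$, then $\|f\|=\|p\|_2$ and $\mathcal M[f](-t)=\widehat p(t):=\int e^{i\langle t,x\rangle}p(x)\,dx$.

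Let $\mu$ be the law of $V=-\log U$, so that $-\log Y$ has density $p*\mu$. Put
$$\phi(t)=\mathbb E\,e^{i\langle t,V\rangle},\qquad \phi_j(u)=\mathbb E\,e^{iuV_j}.$$
If $U$ has a density $g$, then $\phi(t)=\mathcal M[g](-t)$. The lower bound does not require a density.

### 2.2 Regularity spaces and estimation strategy

For $s\in(0,\infty)^d$ and $L\ge1$, let $\mathbb D^s(L)$ be the set of densities with $\sum_j\int[t_j]^{2s_j}|\mathcal M[f](t)|^2dt\le L$. The minimax risk is
$$\mathcal R_n(\mu)=\inf_{\widehat f}\sup_{f\in\mathbb D^s(L)}\mathbb E\|\widehat f-f\|^2 .$$

The spectral cut-off estimator $\widehat f_k$ divides the empirical Mellin transform of the sample by $\mathcal M[g]$, restricts the quotient to $Q_k$ and inverts it. By [3, Proposition 1], for $f\in\mathbb D^s(L)$,
$$\mathbb E\|\widehat f_k-f\|^2\le L\sum_jk_j^{-2s_j}+\frac{\Delta_g(k)}n,\qquad \Delta_g(k)=(2\pi)^{-d}\int_{Q_k}|\phi|^{-2}.\tag{1}$$

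### 2.3 Noise assumption

The estimator is defined for all $k$ under the standing assumption of [3]:

**(Z)** $\phi(t)\ne0$ for all $t\in\mathbb R^d$.

Our other assumption concerns the marginals only.

**(A)** For each $j$ we have $U_j\in(0,1]$, and there are positive constants $\gamma_j,\lambda_0,C$ and $A\ge2$ such that, for all $u\in\mathbb R$,
$$\mathbb E\,U_j^{-\lambda_0}<\infty,\qquad C^{-1}[u]^{-\gamma_j}\le|\phi_j(u)|\le C[u]^{-\gamma_j},\qquad|\arg\phi_j(u)|\le C\log^A(e+|u|).$$

Here $\arg\phi_j$ is the continuous argument vanishing at $0$. Given the bounds on the modulus, the winding condition follows from the classical requirement $|\phi_j'(u)|\le C[u]^{-\gamma_j-1}$, compare [9].

We call a marginal *of Gamma type* if $\phi_j$ is a finite product
$$\phi_j(u)=\prod_l(1-iu/\lambda_{jl})^{-\gamma_{jl}},\qquad \lambda_{jl},\gamma_{jl}>0 .$$
It then satisfies (A) with $\gamma_j=\sum_l\gamma_{jl}$. The uniform law and the Beta$(1,b)$ laws, $b\in\mathbb N$, are of this type. Replacing $U_j$ by $a_jU_j^{\pm1}$ with $a_j>0$ changes neither $\mathcal R_n$ nor (Z). Hence the Pareto and scaled Log-Gamma errors of [3] are covered too.

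### 2.4 Lower bound

Besides $\rho_0$ we need the exponent
$$\rho_{\rm id}=\sum_j\frac1{s_j}+\max_j\frac{2\gamma_j}{s_j}.$$
We have $\rho_0\le\rho_{\rm id}<\rho_\otimes$, with $\rho_0=\rho_{\rm id}$ exactly when $d=2$.

**Theorem 1.** *Let $d\ge2$, $s\in(0,\infty)^d$, $L\ge1$, and fix marginals satisfying (A). There are $\kappa$ and $n_0$, depending only on $s$ and the marginals, such that the following holds for all $n\ge n_0$ and every coupling $\mu$ of these marginals.*

*(i) If (Z) holds, then $\mathcal R_n(\mu)\ge n^{-2/(2+\rho_0)}(\log n)^{-\kappa}$.*

*(ii) If $\mu$ is infinitely divisible, then $\mathcal R_n(\mu)\ge n^{-2/(2+\rho_{\rm id})}(\log n)^{-\kappa}$.*

The bounds are uniform, so they also apply to couplings chosen depending on $n$.

The mechanism behind (i) is as follows. Since $V\ge0$, the phase of $\phi$ is almost increasing in each variable. Under (Z) the phase is single-valued, and by (A) it is small on the axes. It is therefore almost constant along the increasing path from $(0,-k_2)$ through $(k_1,-k_2)$ to $(k_1,0)$. A nearly constant phase at frequency $k_1$ ties $|\phi|$ to the mass of $V_1$ within about $1/k_1$ of zero, and this mass is at most of order $k_1^{-\gamma_1}$.

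## 3. Upper bounds

In Theorems 2 and 3 we take $k_j=n^{1/(s_j(2+\rho))}$, where $\rho$ is the exponent in the stated rate. The error densities do not depend on $n$ or $s$.

**Theorem 2.** *Any marginals of Gamma type have a coupling with a density for which $\mu$ is infinitely divisible, (Z) holds and, for all $s$ and $L$,*
$$\sup_{f\in\mathbb D^s(L)}\mathbb E\|\widehat f_k-f\|^2\le Cn^{-2/(2+\rho_{\rm id})}.$$

For these marginals, Theorem 1(ii) is thus sharp up to logarithms, and so is Theorem 1(i) when $d=2$. In higher dimensions an increasing phase has more room, and one can go below $\rho_{\rm id}$.

**Theorem 3.** *Let $d\ge3$ and $\gamma>3d/2-1$. There is an error density satisfying (Z) and (A), with $\gamma_1=\dots=\gamma_d=\gamma$, such that, for all $s$ and $L$,*
$$\sup_{f\in\mathbb D^s(L)}\mathbb E\|\widehat f_k-f\|^2\le Cn^{-2/(2+\rho_0)}.$$

The three theorems combine as follows.

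**Corollary 1.** *Let $s_j=s$ and $\gamma_j=\gamma$ for all $j$, and suppose that $d=2$ or $\gamma>3d/2-1$. Up to logarithmic factors, the best minimax rate among error laws satisfying (A) and (Z) is $n^{-2s/(2s+2\gamma+2)}$. It is attained by the spectral cut-off estimator.*

Finally, Theorem 1(i) is false without (Z), even for multiplicative censoring.

**Proposition 1.** *Let $d=2$ and $s_1=s_2=s$. There is an error density with uniform marginals on $(0,1)$ for which $\mathcal R_n(\mu)\le Cn^{-2s/(2s+3)}(\log n)^9$ for all large $n$.*

By Theorem 1, no copula satisfying (Z) improves polynomially on $n^{-2s/(2s+4)}$.

## 4. Examples and comment

### 4.1 Examples

**Example 1 (A shared Log-Gamma factor).** Case 4 of the simulation study in [3] uses $U=(\xi_1\xi_2,\xi_2)$ with independent Log-Gamma factors. At $c=\mathbf 1$,
$$\mathcal M[g](t)=(1-it_1)^{-1/2}(1-i(t_1+t_2))^{-1/2}.$$
The marginal exponents are $(1,1/2)$. The product condition fails, since the decay on the diagonal is $|t|^{-1}$ rather than $|t|^{-3/2}$.

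For $s_1=s_2=s$, (1) gives the rate $n^{-2s/(2s+4)}$, whereas $\rho_\otimes$ would give $n^{-2s/(2s+5)}$. By Theorem 1 the former rate is minimax up to logarithms, and no zero-free coupling of these marginals is polynomially better.

**Example 2 (Complementary proportions).** If $U_1$ is uniform and $U_2=1-U_1$, then
$$\phi(-t)=\frac{\Gamma(1+it_1)\Gamma(1+it_2)}{\Gamma(2+i(t_1+t_2))}$$
has no zeros. Along rays with $t_1t_2>0$ it decays like $|t|^{-1/2}$, more slowly than the marginals. Along rays with $t_1t_2<0$ it decays exponentially. The choice of quadrant in the proof of Theorem 1 is therefore essential.

### 4.2 Comment

Theorem 3 needs some restriction on $\gamma$ that is linear in $d$, because noise cannot improve on the error-free rate $n^{-2s/(2s+d)}$. For $d\ge3$ we have not determined the best zero-free rate for small or unequal $\gamma_j$, or for prescribed marginals such as Beta laws. Development points $c\ne\mathbf 1$ are not treated.

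## Appendix

### A.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We use two published results.

**Remez inequality [6].** Let $P$ be a real polynomial of degree at most $M$, let $K\subset\mathbb R^d$ be a cube, and let $E\subset K$ have positive measure. Then $\sup_K|P|\le(4d|K|/|E|)^M\sup_E|P|$.

**Testing bound [18, Theorems 2.2 and 2.5].** Suppose that $f_0,\dots,f_m\in\mathbb D^s(L)$, $m\ge1$, have mutual distances at least $\delta$. Suppose also that each sample law has Kullback–Leibler divergence at most $\frac1{10}\log(m\vee2)$ from the sample law under $f_0$. Then $\mathcal R_n\ge c\delta^2$.

The next two lemmas are classical in nature. The second assertion of Lemma 1 is Backlund's argument [17, §9.4].

**Lemma 1.** *Let $F$ be analytic on $\{|z|<2\}$ with $|F|\le C_0$ and $F(0)\neq0$. Put $w=\log(C_0/|F|)$. Then $\int_{-1}^1w^2\le Cw(0)^2$. If $F$ has no zero on $[0,1]$, its continuous argument changes on $[0,1]$ by at most $C(1+w(0))$.*

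*Proof.* Factoring out the Blaschke product gives $w=w_0+\sum_\zeta G(\cdot,\zeta)$. Here $w_0\ge0$ is harmonic, $G$ is the Green function of the disc, and $\zeta$ runs over the zeros.

By Harnack's inequality, the $\mathbb L^2(-1,1)$-norm of $w_0$ is at most $C$ times its value at $0$. The same holds for $G(\cdot,\zeta)$ when $|\zeta|\ge3/2$. For $|\zeta|<3/2$ it holds because the norm is bounded and $G(0,\zeta)\ge\log(4/3)$. Minkowski's inequality gives the first claim.

For the second, assume $F(0)>0$. The function $(F(z)+\overline{F(\bar z)})/2$ equals $\operatorname{Re}F$ on the real axis. By Jensen's formula it has at most $w(0)/\log2$ zeros in $|z|\le1$. On an interval without such zeros, the argument of $F$ changes by at most $\pi$. ∎

**Lemma 2.** *Let $F$ be analytic near the closed upper half-plane, with $|F|\le1$ on that half-plane and no zeros on $I=[a,a+r]$. Let $v=-\log|F|$, and let $\theta$ be a continuous argument of $F$ on $I$. Put $\omega=\pi/r$ and $\chi_I(x)=\sin(\omega(x-a))$. Then, for $y>0$,*
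$$\int_I\chi_I(x)v(x+iy)\,dx\le\cosh(\omega y)\int_I\chi_Iv+\frac{\sinh(\omega y)}{\omega}\int_I\chi_I\theta'.\tag{2}$$
*In particular,*
$$\int_I\chi_I\theta'\ge-\omega\int_I\chi_Iv.\tag{3}$$

*Proof.* The function $v_\eta=-\frac12\log(|F|^2+\eta)$ is smooth, superharmonic and at least $-\eta$. The function $\Psi(x,y')=\chi_I(x)\sinh(\omega(y-y'))$ is harmonic and nonnegative on $I\times[0,y]$, and vanishes on its top and sides. Green's identity gives
$$\oint(\Psi\,\partial_{\rm n}v_\eta-v_\eta\,\partial_{\rm n}\Psi)\le0,$$
where $\partial_{\rm n}$ is the outward normal derivative.

The sides contribute at least $-C\eta$, since $\partial_{\rm n}\Psi\le0$ there. The top contributes $\omega\int_I\chi_Iv_\eta(x+iy)\,dx$. The bottom contributes
$$-\sinh(\omega y)\int_I\chi_I\,\partial_{y'}v_\eta-\omega\cosh(\omega y)\int_I\chi_Iv_\eta .$$
Let $\eta\downarrow0$. On $I$, the Cauchy–Riemann equations give $\partial_{y'}v=\theta'$, which proves (2). The left side of (2) is nonnegative, so letting $y\to\infty$ gives (3). ∎

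### A.2 Proofs of Section 2

**Proof of Theorem 1.** We first reduce the claim to a lower bound for an average of $-\log|\phi|$, and then prove that bound in each case. Throughout, $n$ is large and all constants depend only on $s$ and the marginals.

Let $\rho=\rho_0$ in (i) and $\rho=\rho_{\rm id}$ in (ii). Put
$$\varepsilon=n^{-1/(2+\rho)},\qquad k_j=\varepsilon^{-1/s_j},\qquad R=\varepsilon^{-1/d}.$$
After relabelling the coordinates,
$$k_1^{2\gamma_1}k_1k_2=n\varepsilon^2\ \text{ in (i)},\qquad k_1^{2\gamma_1}\prod_jk_j=n\varepsilon^2\ \text{ in (ii)}.\tag{4}$$
Infinitely divisible laws satisfy (Z). In both cases we may therefore write $\phi=e^{-v+i\theta}$ on $\mathbb R^d$, with smooth $v\ge0$ and $\theta$, and $\theta(0)=0$.

A *cell* is a cube of side $1/R$ centred at a point of $R^{-1}\mathbb Z^d$. The statistical part of the proof is the following lemma, which we prove afterwards.

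**Lemma 3.** *Let $1/n\le\eta\le1/2$ and $0<\vartheta\le1$. Suppose that each of $\mathcal N\ge1$ cells with centres in $Q_{3k}$ has a subset of relative measure at least $\vartheta$ on which $|\phi|\le\eta$. Then*
$$\mathcal R_n(\mu)\ge c\min\Big\{\varepsilon^2,\ \frac{\vartheta^C\,\mathcal NR^{-d}}{n\eta^2}\Big\}.$$

*Step 1: local estimates.* Let $r_0=\min(1,\lambda_0/(2d))$. By Hölder's inequality, $\phi$ is analytic and bounded on $\{z:\max_j|\operatorname{Im}z_j|<2r_0\}$. Apply Lemma 1 to $z\mapsto\phi(t^0+ze)$ for real $t^0,e$ with $|e|_\infty\le r_0$. Integrating its first assertion over the directions $e$, we obtain
$$\int_{|t-t^0|_\infty\le r_0}v^2\le C(1+v(t^0))^2,\qquad\sup_{|t-t^0|_\infty\le r_0}|\theta(t)-\theta(t^0)|\le C(1+v(t^0)).\tag{5}$$

Suppose that $|\phi|\le1/n$ on some cube of side $r_0$ meeting $Q_{2k}$. This cube contains a cell. Lemma 3 with $\mathcal N=\vartheta=1$ and $\eta=1/n$ gives $\mathcal R_n\ge c\varepsilon^2$, and we are done.

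We may thus assume that every such cube contains a point with $v\le\log n$. By (5) and a covering argument,
$$\frac1{|\mathcal B|}\int_{\mathcal B}v^2\le C\log^2n\quad\text{for every box }\mathcal B\subset Q_{2k}\text{ with sides at least }r_0/2.\tag{6}$$

*Step 2: reduction to an average.* It suffices to find a box $\mathcal B$ as in (6), and a probability measure $\Pi$ on it with density at most $C/|\mathcal B|$, such that
$$|\mathcal B|\,k_1^{2\gamma_1}\ge cn\varepsilon^2,\qquad\int v\,d\Pi\ge m:=\gamma_1\log k_1-C\log\log n.\tag{7}$$

Indeed, let $E=\mathcal B\cap\{v\ge m-1\}$. By (6), (7) and the Cauchy–Schwarz inequality,
$$1\le\int_Ev\,d\Pi\le C\,\Pi(E)^{1/2}\log n .$$
Hence $|E|\ge4\vartheta|\mathcal B|$ with $\vartheta=c/\log^2n$.

The cells meeting $\mathcal B$ have total volume at most $2|\mathcal B|$. Those in which $E$ has relative measure at least $\vartheta$ therefore have total volume at least $2\vartheta|\mathcal B|$. Lemma 3 with $\eta=e^{1-m}\in[1/n,1/2]$ now gives $\mathcal R_n\ge\varepsilon^2(\log n)^{-\kappa}$.

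*Step 3: proof of (ii).* Since $V\ge0$, the Lévy–Khintchine formula has no Gaussian part. Thus $v(t)=\int(1-\cos\langle t,x\rangle)\,\nu(dx)$, where $\nu$ is the Lévy measure.

Take $\mathcal B=Q_k$, and let $\Pi$ be the product of the triangular laws on $[-k_j,k_j]$. Their characteristic functions take values in $[0,1]$, so
$$\int\cos\langle t,x\rangle\,\Pi(dt)\le\int\cos(t_1x_1)\,\Pi(dt).$$
It follows that
$$\int v\,d\Pi\ge-\int\log|\phi_1(t_1)|\,\Pi(dt)\ge\gamma_1\log k_1-C.$$
Together with (4), this gives (7).

*Step 4: proof of (i).* Write $t=(t_1,t_2,t')$, where $t'$ is absent if $d=2$. Let $\chi(x)=\sin(\pi(x-1))$, $\delta=r_0/2$ and $\ell=(\log n)^A$. For $\delta\le r_j\le k_j$ define the averaged phase
$$T(r_1,r_2)=\int_{[0,r_0]^{d-2}}\int_{[1,2]^2}\theta(r_1x_1,-r_2x_2,t')\,\frac{\chi(x_1)\chi(x_2)}{x_1x_2}\,dx\,dt'.$$

Differentiation in $r_1$ produces $\partial_1\theta$ with weight $\chi(x_1)\chi(x_2)/x_2$. Differentiation in $r_2$ produces $-\partial_2\theta$ with weight $\chi(x_1)\chi(x_2)/x_1$.

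Since $V\ge0$, Lemma 2 applies to $\phi$ as a function of any one variable, the others being real. Using (3) on $[r_1,2r_1]$ and on $[-2r_2,-r_2]$, and then (6), we get
$$\partial_1T\ge-\frac{C\log n}{r_1},\qquad-\partial_2T\ge-\frac{C\log n}{r_2}.\tag{8}$$

The points occurring in $T(\delta,k_2)$ and $T(k_1,\delta)$ lie within sup-distance $r_0$ of an axis. On the axes inside $Q_{2k}$, (A) gives $v\le C\log n$ and $|\theta|\le C\ell$. By (5), both values of $T$ are $O(\ell)$. Therefore
$$\int_\delta^{k_1}\partial_1T(r,k_2)\,dr-\int_\delta^{k_2}\partial_2T(k_1,r)\,dr=T(k_1,\delta)-T(\delta,k_2)\le C\ell .$$
By (8) and $A\ge2$, this implies $\int_{k_1/2}^{k_1}\partial_1T(r,k_2)\,dr\le C\ell$. So there is $r_1\in[k_1/2,k_1]$ with
$$\partial_1T(r_1,k_2)\le C\ell/k_1.\tag{9}$$

Take $\mathcal B=[r_1,2r_1]\times[-2k_2,-k_2]\times[0,r_0]^{d-2}$. Let $\Pi$ be the law of $(r_1x_1,-k_2x_2,t')$ under the density proportional to $\chi(x_1)\chi(x_2)/x_2$.

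The function $(1-iz)^{\gamma_1}\phi_1(z)$ is bounded on $\mathbb R$ and grows at most polynomially in the upper half-plane. By the Phragmén–Lindelöf principle it is bounded there. Hence
$$|\phi(t_1+iy,t_2,t')|\le\mathbb E\,e^{-yV_1}\le Cy^{-\gamma_1}.$$

Apply (2) in the first variable, with $\omega=\pi/r_1$, and average over the other variables. With (9) this yields
$$\gamma_1\log y-C\le\cosh(\omega y)\int v\,d\Pi+\frac{\sinh(\omega y)}{\omega}\,\frac{C\ell}{k_1}.$$
Choose $y=k_1/\ell$. The last term is then bounded. Moreover $\cosh(\omega y)=1+O(\ell^{-2})$, while $\int v\,d\Pi\le C\log n$ by (6). Thus
$$\int v\,d\Pi\ge\gamma_1\log(k_1/\ell)-C.$$
Since $|\mathcal B|\ge ck_1k_2$, (7) follows from (4). ∎

**Proof of Lemma 3.** For large $n$ we have $|\phi|>1/2$ on the cell at the origin. So we can choose a set $\mathcal T$ of at least $\mathcal N/2$ of the given centres with $\mathcal T\cap(-\mathcal T)=\emptyset$.

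Fix an integer $M>d$ with $R^{-M}\le1/n$. The derivatives of $\phi$ of order $M$ are bounded by marginal moments. On a selected cell, rescaled to unit size, $\phi$ therefore differs from its Taylor polynomial of degree $M-1$ by $O(R^{-M})$, and so do the derivatives up to order $d$.

Apply the Remez inequality to the real and imaginary parts of this polynomial. By equivalence of norms on polynomials of bounded degree,
$$R^{-|\beta|}|\partial^\beta\phi|\le C\vartheta^{-M}\eta\quad\text{on the cell, for all }\beta\in\{0,1\}^d.\tag{10}$$

*Hypotheses.* Let $w_0(x)=2(1-\cos(x/2))/(\pi x^2)$ and $w(x)=(w_0(x)+w_0(x-2\pi))/2$. Then $w$ is a density with $w(x)\asymp[x]^{-2}$. Its transform $\widehat w$ is Lipschitz and supported in $[-1/2,1/2]$.

Put $p_0(x)=\prod_jR^{-1}w(x_j/R)$. For signs $\zeta\in\{-1,1\}^{\mathcal T}$ and a small constant $c_0$, define
$$p_\zeta(x)=p_0(x)\Big(1+a\sum_{t\in\mathcal T}\zeta_t\cos\langle t,x\rangle\Big),$$
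where
$$a^2=\frac{\tau R^d}{\#\mathcal T},\qquad \tau=c_0\min\Big\{\varepsilon^2,\frac{\vartheta^{2M}\,\#\mathcal T}{nR^d\eta^2}\Big\}.$$

The functions $p_0\cos\langle t,\cdot\rangle$ have integral zero, essentially disjoint spectra in $Q_{4k}$, and squared norms $\|p_0\|_2^2/2\asymp R^{-d}$. Hence $\int p_\zeta=1$ and $\|p_\zeta-p_0\|_2^2\asymp\tau$. The squared Sobolev norms of $p_0$ and $p_\zeta$ are at most $C(R^{-d}+\tau\varepsilon^{-2})\le1$.

*Divergences.* Tightness of the marginals gives $p_0*\mu\ge cp_0$. Also,
$$\frac1{p_0(x)}\le CR^d\sum_{\beta\in\{0,1\}^d}(x/R)^{2\beta}.$$
The function $(p_0e^{-i\langle t,\cdot\rangle})*\mu$ has Fourier transform $\widehat p_0(\cdot-t)\phi$, which is supported in the cell at $t$. Plancherel's identity, the Leibniz rule and (10) give
$$\int\frac{|(p_0e^{-i\langle t,\cdot\rangle})*\mu|^2}{p_0*\mu}\le C\vartheta^{-2M}\eta^2 .$$
For uniformly random signs the cross terms have mean zero. Therefore
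$$n\,\mathbb E_\zeta\int\frac{((p_\zeta-p_0)*\mu)^2}{p_0*\mu}\le Cc_0\,\#\mathcal T.\tag{11}$$

*Positivity.* The sum $\sum_t\zeta_t\cos\langle t,x\rangle$ is $2\pi R$-periodic in each coordinate, and its Lipschitz constant is polynomial in $n$. Hoeffding's inequality on a grid of polynomial size bounds its supremum norm by $C(\#\mathcal T\log n)^{1/2}$, with probability at least $3/4$. On this event $p_\zeta\ge0$, because $a^2\#\mathcal T\log n\le\varepsilon\log n\to0$.

*Conclusion.* The Kullback–Leibler divergence is at most the $\chi^2$-divergence. By (11) and Markov's inequality, at least half of the sign vectors give members of the class whose sample divergence from $p_0$ is at most $Cc_0\#\mathcal T$.

A Hamming ball of radius $\#\mathcal T/4$ contains a fraction at most $e^{-\#\mathcal T/8}$ of all sign vectors. If $\#\mathcal T\ge16$, greedy selection thus gives at least $e^{\#\mathcal T/16}$ such hypotheses with mutual squared distances at least $c\tau$. If $\#\mathcal T<16$, we take one of them. In both cases we add $p_0$. For small $c_0$, the testing bound gives $\mathcal R_n\ge c\tau$. ∎

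### A.3 Proofs of Section 3

**Proof of Theorem 2.** We use Bochner subordination. Fix $b\ge2\max_j\gamma_j$ and put
$$\Psi_j(z)=\prod_l(1+z/\lambda_{jl})^{\gamma_{jl}/b}.$$
This function is positive on $[0,\infty)$, analytic off the negative axis, and maps the upper half-plane into itself. Such a function is a Bernstein function [14, Theorem 6.2]. Hence $\Psi_j-1$ is the Laplace exponent of a subordinator $S_j$.

Take $S_1,\dots,S_d$ and $G\sim\Gamma(b,1)$ independent, and set $V_j=S_j(G)$. Then $V$ is infinitely divisible, and
$$\phi(t)=\Big(1+\sum_j(\Psi_j(-it_j)-1)\Big)^{-b}.$$
The marginals are the prescribed ones.

Since $|\arg\Psi_j(-iu)|\le\pi/4$, we have $\operatorname{Re}\Psi_j(-iu)\ge c[u]^{\gamma_j/b}$. The conditional characteristic function of $V$ given $G$ is therefore integrable, so $V$ has a density.

Finally, $|\Psi_j(-iu)|\ge1$ gives $|\phi(t)|\ge(2d)^{-b}\min_j|\phi_j(t_j)|$. Thus
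$$\Delta_g(k)\le C\max_jk_j^{2\gamma_j}\prod_ik_i,$$
and (1) gives the claim. ∎

**Proof of Theorem 3.** We construct a phase that increases in each variable and is small on the axes. We then build a nonnegative function whose Fourier transform follows this phase and is large away from the coordinate planes.

Fix $m$ and $B\ge2$ such that
$$\frac{d-2}2<m<\gamma-d,\qquad B(\gamma-m-d)-2\gamma\ge d+1.$$

*Step 1: the phase.* For $u\in\mathbb R$ put
$$\lambda(u)=[\operatorname{arsinh}u],\qquad\sigma(u)=1+u+[u],\qquad G(u)=3+\arctan(\operatorname{arsinh}u).$$
For $t\in\mathbb R^d$ put
$$P(t)=\sum_{i<j}\frac{\sigma(t_i)\sigma(t_j)}{\sigma(t_i)+\sigma(t_j)},\qquad D(t)=P(t)+P(-t),\qquad H(t)=P(t)\sum_jG\Big(\frac{t_j}{P(t)}\Big),$$
$$h(t)=H(t)-H(-t)+\sum_j\int_0^{t_j}\frac{\lambda(u)^B}{[u]}\,du .$$
The function $h$ is odd, and $P\ge1/2$.

Let $|t|_{(3)}$ be the third largest of the $|t_j|$. Among any three real numbers, two are nonnegative or two are nonpositive. Hence
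$$c(1+|t|_{(3)})\le D(t)\le C[t].\tag{12}$$
On the axes, $D$ and $H$ are bounded, so $|h(t)|\le C\log^{B+1}(e+|t|)$ there.

We have $G'(u)=[u]^{-1}\lambda(u)^{-2}$, and $\widetilde G(u):=G(u)-uG'(u)$ lies in $[0.4,6]$. Differentiation gives
$$\partial_jH=G'(t_j/P)+\partial_jP\sum_l\widetilde G(t_l/P),\qquad\partial_jP=\sigma'(t_j)\sum_{i\ne j}\Big(\frac{\sigma(t_i)}{\sigma(t_i)+\sigma(t_j)}\Big)^2 .$$
Since $0<\sigma'(u)\le\min(2,\sigma(u)/[u])$, we have $0<\partial_jP\le C\min(1,P/[t_j])$. With $D_j(t)=\min(D(t),[t_j])$, it follows that
$$c\big(D_j\lambda(t_j)^{-2}+\lambda(t_j)^B\big)\le[t_j]\,\partial_jh(t)\le C\big(D_j+\lambda(t_j)^B\big).\tag{13}$$
In particular, $0<\partial_jh\le C$.

Call a positive function $F$ *tame* if $|\partial_i\log F(t)|\le C/[t_i]$ for all $i$. Sums, products, real powers and the reflection $t\mapsto-t$ preserve tameness. The functions $[t_j]$, $\lambda(t_j)$ and $t_j+[t_j]$ are tame. Hence so are $P$, $D$ and $\partial_jP$.

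For $F\in\{G',\widetilde G\}$ we have $|(\log F)'(u)|\le C/[u]$. The chain rule and the bound $P\,[t_l/P]\ge c[t_l]$ show that $F(t_l/P)$ is tame. Consequently every $\partial_jh$ is tame.

We also need
$$\int_{\mathbb R^d}[t]^{-\gamma}D^m\max_j(\partial_jh)^{-\gamma}\prod_l\partial_lh\;dt<\infty.\tag{14}$$
Put $\lambda_*=\lambda(|t|_\infty)$ and $E=D+\lambda_*^B$. The function $\lambda(u)^B/[u]$ is decreasing in $|u|$ up to a constant factor. So (12) and (13) give
$$\partial_jh\ge\frac{cE\lambda_*^{-2}}{[t]}\ge\frac{cE^{1-2/B}}{[t]},\qquad\partial_lh\le \frac{CE}{[t_l]}.$$
The integrand in (14) is therefore at most
$$CE^{m+d-\gamma+2\gamma/B}\prod_l[t_l]^{-1}\le C\lambda_*^{-d-1}\prod_l[t_l]^{-1}.$$
The substitution $y_l=\operatorname{arsinh}t_l$ shows that this is integrable.

*Step 2: the density.* Let $N$ be large. Until $N$ is fixed in Step 5, constants do not depend on it. Put
$$h_N(u)=Nh(u/N),\qquad\xi(u)=\nabla h_N(u),\qquad a(u)=[u]^{-\gamma}D(u/N)^m .$$
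For $|u|\le N$ we have $\xi_j(u)\asymp1$ and $D(u/N)\asymp1$. For $|u|>N$ we rescale (14). This gives
$$\int_{|u|>r}a\,\max_j\xi_j^{-\gamma}\prod_l\xi_l\;du\le Cr^{d-\gamma},\qquad1\le r\le N.\tag{15}$$

Choose a nonzero, even, nonnegative $\psi\in C_c^\infty(-1/2,1/2)$ with $W:=\widehat\psi\ge0$, for example the convolution square of an even bump. Define
$$q(x)=\int_{\mathbb R^d}a(u)\,\big\{1+\cos(h_N(u)-\langle u,x\rangle)\big\}\prod_j\psi\Big(\frac{x_j}{\xi_j(u)}-1\Big)\,du .$$
This function is nonnegative, vanishes outside $(0,C]^d$, and is integrable by (15).

Put $K(u,z)=\prod_j\xi_j(u)W(\xi_j(u)z_j)\ge0$. Since $a$ and $\xi$ are even and $h_N$ is odd, Fubini's theorem gives $\widehat q=\Phi_1+\Phi_2$, where
$$\Phi_1(t)=\int a(u)\,e^{i\langle\xi(u),t\rangle}K(u,t)\,du,$$
$$\Phi_2(t)=\int a(u)\,e^{i(h_N(u)+\langle\xi(u),t-u\rangle)}K(u,t-u)\,du .$$
We claim that, uniformly in $t$ as $N\to\infty$,
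$$\widehat q(t)=e^{ih_N(t)}a(t)\,(b(t)+o(1))\quad\text{with real }b(t)\in[c,C].\tag{16}$$

*Step 3: the term $\Phi_1$.* Let $r=N^{1/4}$. The rapid decay of $W$ gives
$$K(u,t)\le C[t]^{-\gamma}\max_j\xi_j(u)^{-\gamma}\prod_l\xi_l(u).$$
By (15), the region $|u|>r$ contributes $o(1)a(t)$.

Now let $|u|\le r$. If $|t|>r$, then $K(u,t)\le C[t]^{-\gamma}/r$, and the contribution is again $o(1)a(t)$. If $|t|\le r$, then $|h_N(t)-\langle\xi(u),t\rangle|\le Cr^2/N\to0$. Thus
$$\Phi_1=e^{ih_N}a\,(b_1+o(1)),\qquad 0\le b_1\le C.$$

*Step 4: the term $\Phi_2$.* Let $\ell_j(t)=(N^2+t_j^2)^{1/2}$. Split the integral according to the set
$$J=\{j:|u_j-t_j|>\ell_j(t)/2\}.$$

Consider first the box where $J=\emptyset$. Tameness gives $\xi_j(u)\asymp\xi_j(t)$ and $D(u/N)\asymp D(t/N)$. By (13), $\xi_i\ell_i\ge cN$, and therefore
$$|\partial_i\partial_jh_N|\le C\xi_j/\ell_i\le C\xi_i\xi_j/N .$$
In the variables $w_j=\xi_j(t)(t_j-u_j)$, the box contains $\{|w|\le cN\}$. By Taylor's formula, the phase in $\Phi_2$ differs from $h_N(t)$ by at most $C|w|^2/N$.

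Moreover,
$$c[w]^{-\gamma}\le a(u)/a(t)\le C[w]^\gamma .$$
Indeed, if $|t|_\infty\ge2N$, then $[u]\asymp[t]$. Otherwise $\xi_j(t)\asymp1$, so $|w|\asymp|t-u|$.

Since $W\ge0$ decays rapidly and $W(0)>0$, the box contributes
$$e^{ih_N(t)}a(t)\,(b_2(t)+O(1/N)),\qquad c\le b_2\le C.$$

Now fix $J\neq\emptyset$. For $j\in J$ put $Z_j=\xi_j(u)(\ell_j(t)+\ell_j(u))$. Since $\ell_j$ is 1-Lipschitz, $\xi_j(u)|t_j-u_j|\ge Z_j/5$. By (13),
$$Z_j\ge c\max\big\{N\lambda(u_j/N)^2,\ D_j(u/N)^{1/2},\ N\ell_j(t)/\ell_j(u)\big\}.\tag{17}$$
In particular,
$$\frac{[t]}{[u]}\le CN\max_j\frac{\ell_j(t)}{\ell_j(u)}\le C\prod_{j\in J}Z_j .$$

A summand of $D(u/N)$ whose two indices lie outside $J$ is comparable to the corresponding summand of $D(t/N)$. A summand involving an index $j\in J$ is at most $CD_j(u/N)\le CZ_j^2$. Hence
$$a(u)\le Ca(t)\prod_{j\in J}Z_j^{\gamma+2m}.$$

For $j\in J$ we now use $\xi_j(u)\le Z_j/\ell_j(u)$, the bound $W(x)\le C[x]^{-\gamma-2m-2}$, and (17). This gives
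$$a(u)K(u,t-u)\le Ca(t)\prod_{j\in J}\frac1{N\ell_j(u)\lambda(u_j/N)^2}\prod_{j\notin J}\xi_j(u)W\big(\xi_j(u)(t_j-u_j)\big).$$

Integrate first over the coordinates outside $J$. On their range each $\xi_j$ changes by a bounded factor, so the last product has integral at most $C$. Each remaining factor has integral at most $\pi/N$. The contribution of $J$ is thus $O(a(t)/N)$, which proves (16).

*Step 5: conclusion.* Fix $N$ so large that the error in (16) has modulus at most $c/2$, and let $V$ have density $q/\int q$. Then (Z) holds and $|\phi|\asymp a$. The continuous argument of $\phi$ is within $\pi/2$ of $h_N$. The bounds for $D$ and $h$ on the axes, together with the bounded support, give (A).

Let $k_{(1)}\ge k_{(2)}$ be the two largest cut-offs. By (12) and $2m>d-2$,
$$\Delta_g(k)\le Ck_{(1)}^{2\gamma}\sum_{i<j}k_ik_j\int_{\mathbb R^{d-2}}[t']^{-2m}\,dt'\le Ck_{(1)}^{2\gamma+1}k_{(2)}=Cn^{\rho_0/(2+\rho_0)} .$$
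The claim follows from (1). ∎

**Proof of Proposition 1.** We construct a density $q$ of $V$ whose marginals are $q_0(x)=e^{-x}\mathbf 1_{x\ge0}$.

For each power of two $K$, the Rudin–Shapiro construction [13] gives two sign sequences $(\epsilon_l^e)_{0\le l<K}$, $e\in\{0,1\}$, with
$$\sum_e\Big|\sum_l\epsilon_l^ez^l\Big|^2=2K\quad\text{for }|z|=1 .$$

For $k\in\{1,2,4,\dots\}^2$, let $\bar k=\max(k_1,k_2)$ and let $b_k$ be the uniform density on $[0,1/k_1)\times[0,1/k_2)$. Let $\tau_j$ be translation by $1/k_j$ in direction $j$, and let $\tau_0$ be the identity. With the sign sequences of length $\bar k$, define for $i\in\{0,1,2\}$
$$\psi_{k,e,i}=\tau_i(1-\tau_1)(1-\tau_2)\,\frac1{\bar k}\sum_{l<\bar k}\epsilon_l^e\,b_k\big(\cdot-(l/\bar k,l/\bar k)\big).$$
These functions are supported in $[0,4]^2$ and have zero marginals. The marginals of their absolute values are at most $4$.

Put $w_k=w(1+\log_2\bar k)^{-3}$ and $\nu=\sum w_k|\psi_{k,e,i}|$. The weights are summable, so for small $w>0$ the marginals of $\nu$ satisfy $\nu_j\le q_0/2$. With independent $\zeta_{k,e,i}$, uniform on $[-1,1]$, set
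$$q=\nu+\sum w_k\zeta_{k,e,i}\psi_{k,e,i}+\frac{(q_0-\nu_1)\otimes(q_0-\nu_2)}{1-\int\nu}.$$
Every realisation is a density with both marginals equal to $q_0$.

For a power of two $K\ge2$, put $\alpha=K^{-2s-3}$ and
$$I_K=\int_{[-K,K]^2}(|\phi|^2+\alpha)^{-1}.$$
By symmetry it is enough to consider $|t_2|\le|t_1|\le K$.

If $|t_2|\le1/(2[t_1])$, then $|\phi(t)|\ge[t_1]^{-1}-|t_2|\ge1/(2[t_1])$. This region contributes at most $CK^2$.

Otherwise $|t_1|>0.4$. Let $k_j$ be the least power of two that is at least $\max(1,|t_j|)$. For one of the two values of $e$,
$$|\widehat\psi_{k,e,0}(t)|^2\ge c\min(1,t_2^2)/K .$$
Also $\widehat\psi_{k,e,1}(t)=e^{it_1/k_1}\widehat\psi_{k,e,0}(t)$, where $0.4\le|t_1|/k_1\le1$.

Condition on all coefficients except $\zeta_{k,e,0}$ and $\zeta_{k,e,1}$. Then $\phi(t)$ is uniform on a parallelogram in the unit disc, of area at least $cw_k^2\min(1,t_2^2)/K$. Hence
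$$\mathbb E_\zeta(|\phi(t)|^2+\alpha)^{-1}\le \frac{CK\log^7K}{\min(1,t_2^2)}.$$
Integrating over $|t_1|\le K$ and $c/K\le|t_2|\le K$ gives $\mathbb E_\zeta I_K\le CK^3\log^7K$.

The sum of $I_K/(K^3\log^9K)$ over all powers of two $K\ge2$ thus has finite mean. Fix a realisation for which it is finite.

Given $n$, take the largest such $K$ with $\alpha\ge1/n$. We use a ridge estimator, as in [4, 10]: multiply the empirical characteristic function of $-\log Y$ by $\mathbf 1_{[-K,K]^2}\,\overline\phi/(|\phi|^2+\alpha)$ and invert. Since $|\widehat p|\le1$, the mean squared error at a retained frequency is at most
$$\frac{\alpha^2+|\phi|^2/n}{(|\phi|^2+\alpha)^2}\le\frac\alpha{|\phi|^2+\alpha}.$$
The risk is therefore at most $LK^{-2s}+\alpha I_K\le CK^{-2s}\log^9K$. As $K\asymp n^{1/(2s+3)}$, the claim follows. ∎
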